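# How Many Conjugate Gradient Iterations Do Gaussian Process Bandits for Top-k Recommendations Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process bandits with Kendall kernels learn to recommend $k$ of $n$ items from one scalar reward per round. For rewards of bounded RKHS norm, the GP-TopK algorithm has regret $\tilde O(d\sqrt T)$, where $d=c\binom n2$ and $c$ is the context dimension, and its running time is quadratic in $T$. However, the regret bound assumes exact inference, while the running time assumes a fixed number of solver iterations. We analyze the algorithm when each solve stops after $p$ iterations of unpreconditioned conjugate gradients, started at zero. If the posterior mean is exact or reuses the variance solve, the regret is $\tilde O(d\sqrt T+dT/p^{3/2})$, so $T^{1/3}$ iterations suffice. For fixed $n$ and $k$, this bound, capped at $T$, is tight up to logarithms when $p$ lies between a constant and a constant fraction of $c$ and $T\gtrsim p^3\log T$. Hence the exponent $1/3$ cannot be lowered uniformly in $c$. Additionally, for $c\ge5$, $k\ge3$ and lists that are short relative to $n$, we construct a noise-free periodic instance with linear regret unless $p=\Omega(cn^2)$. This matches the number of iterations that guarantees an exact solve.

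## 1 Introduction

A top-$k$ recommender selects an ordered list of $k$ items out of $n$ for each arriving user, and often observes only one reward for the whole list. Yadav et al. [15] address this setting with GP-TopK, an upper confidence bound (UCB) algorithm built on a Gaussian process (GP) with a Kendall kernel. They prove two guarantees. For rewards of bounded RKHS norm, the regret over $T$ rounds is $\tilde O(cn^2\sqrt T)$. The running time is $O(k^2c\ell T^2)$, where $\ell$ candidate lists are scored per round, and this bound has no explicit dependence on $n$.

The two guarantees rest on different assumptions. The first uses the exact posterior. The second uses an iterative solver, such as conjugate gradients (CG), and treats its iteration count as a constant. This work asks how small that count can be before the regret guarantee is lost. Slow convergence of CG on some matrices does not settle the question, because a bandit algorithm generates its own kernel matrix and may tolerate large numerical errors.

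Table 1: Worst-case regret of GP-TopK with $p$ CG iterations per solve, for rewards of norm at most one and the exploration schedule of [15]. Here $d=c\binom n2$. Section 4 gives the full conditions.

| Iterations | Regret | Main conditions |
|---|---|---|
| any $p$ | $\tilde O(d\sqrt T+dT/p^{3/2})$ | mean is exact or reuses the variance solve |
| $C\le p\le c/C$ | $\Omega(\min\{T,\ dT/p^{3/2}\})$ | $n,k$ fixed, $T\ge Cp^3\log 2T$ |
| $p$ below about $(c-4)(n-k)^2/32$ | at least $T/(cn)^{O(1)}$ | $c\ge5$, $k\ge3$, short lists, $T\ge(cn)^{O(1)}$ |

CG is a standard tool for GP inference [5]. Wenger et al. [13] showed that the truncated variance accounts for the error of truncation, and Stankewitz and Szabó [11] derived contraction rates for CG posteriors in regression. In bandits, Calandriello et al. [3] showed that adaptive sketching preserves the regret of GP-UCB, and Phan et al. [8] showed that approximate inference can give Thompson sampling linear regret. In numerical linear algebra, Spielman and Woo [10], building on Axelsson and Lindskog [2], bounded CG iterations by the cube root of a trace. Lower bounds from Chebyshev-type spectra are classical [7]. We use both ideas. To our knowledge, matching regret bounds in terms of the number of CG iterations were not previously known for GP-UCB.

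### 1.1 Contributions

Our first contribution is a trade-off between iterations and regret. We show that, up to a constant, the variance after $p$ iterations is at most the exact variance under noise level $\max\{1,T/p^3\}$. This gives the first row of Table 1. For fixed $n$ and $k$, we then construct contexts on which the bound is attained up to logarithms, which gives the second row.

Our second contribution concerns low-dimensional contexts, where the difficulty must come from the rankings. We embed a weighted tree with $\Theta(n^2)$ leaves in the feature space of a Kendall kernel, varying only three positions of the list. This gives the third row. Thus no iteration count that is independent of both $n$ and $T$ ensures sublinear regret, even for $c=5$ and $k=3$.

### 1.2 Organization

Section 2 defines the kernels and the truncated algorithm. Section 3 bounds the truncated variance from both sides. Section 4 presents the regret bounds, and Section 5 discusses their scope. All proofs are in the appendices.

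## 2 Kendall Kernels and Truncated GP Inference

**Notations:** We write $[n]=\{1,\dots,n\}$. A list $\pi=(\pi_1,\dots,\pi_k)$ has distinct entries in $[n]$, with $n\ge4$ and $2\le k<n$. We identify $\mathbb R^{\binom n2}$ with antisymmetric matrices $\Theta$, using the entries above the diagonal as coordinates. The $i$th row sum is $\Theta_{i\cdot}$. Contexts $\mathbf c$ lie in the unit ball of $\mathbb R^c$, which has standard basis $e_1,\dots,e_c$. The notation $\tilde O$ hides logarithms of $T$ and of the inverse failure probability.

### 2.1 Kendall Features for Top-k Rankings

Fix rank weights $1=g_1\ge\dots\ge g_n\ge1/n$. These include unit weights and the DCG weights $g_a=1/\log_2(a+1)$. The features of [15, Claims 2 and 3] are given by

$$\langle\Theta,\phi(\pi)\rangle=\frac1G\Big(\sum_{a<b\le k}g_ag_b\,\Theta_{\pi_a\pi_b}+\bar g\sum_{a\le k}g_a\sum_{j\notin\pi}\Theta_{\pi_aj}\Big).$$

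Here $\bar g=0$ for the weighted Kendall (WK) kernel, and $\bar g=\frac1{n-k}\sum_{b>k}g_b$ for the weighted convolutional (WCK) kernel. The convolutional kernel is WCK with unit weights. The constant $G\in[1/n,n]$ makes $\|\phi(\pi)\|=1$. Distinct lists have distinct features. Collecting terms gives

$$\langle\Theta,\phi(\pi)\rangle=\sum_{a<b\le k}W_{ab}\,\Theta_{\pi_a\pi_b}+\frac{\bar g}G\sum_{a\le k}g_a\Theta_{\pi_a\cdot},\qquad W_{ab}=\frac{g_a(g_b-\bar g)+\bar gg_b}G\in[n^{-3},1].\tag{1}$$

The contextual product kernel has features $x=\mathbf c\otimes\phi(\pi)\in\mathbb R^d$. Rewards are $y_t=\langle\theta,x_t\rangle+\varepsilon_t$, where $\|\theta\|\le B$ and the $\varepsilon_t$ are martingale differences bounded by one. This is Assumption 2 of [15] with unit noise level. The regret $R_T$ is measured against the best list for each context.

### 2.2 GP-TopK with p Iterations

In a given round, let $\Phi$ have the past features as rows, and let $\mathbf y$ hold the past rewards. Put $K=\Phi\Phi^\top$, $A=\Phi^\top\Phi$ and $\mathbf k_x=\Phi x$. In exact arithmetic, $p\ge1$ iterations of CG started at zero return

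$$\mathrm{CG}_p(\mathbf b)=\arg\min\big\{z^\top(K+I)z-2\mathbf b^\top z:\ z\in\operatorname{span}(\mathbf b,K\mathbf b,\dots,K^{p-1}\mathbf b)\big\}.$$

With $z_x=\mathrm{CG}_p(\mathbf k_x)$, the truncated variance is $\tilde\sigma^2(x)=\|x\|^2-\mathbf k_x^\top z_x$. We consider three choices for the mean $\tilde\mu(x)$:

- the *exact mean* $\mathbf k_x^\top(K+I)^{-1}\mathbf y$;
- the *shared-solve mean* $z_x^\top\mathbf y$;
- the *separate-solve mean* $\mathbf k_x^\top\mathrm{CG}_p(\mathbf y)$.

Round $t$ plays a list maximizing $\tilde\mu+\sqrt{\beta_t}\,\tilde\sigma$, with ties broken arbitrarily. As in the regret analysis of [15], the maximization is exact. That analysis uses the schedule

$$\beta_t=2B^2+300\,\gamma_t\log^3(t/\delta).\tag{2}$$

Here $\gamma_t$ is the maximum of $\frac12\log\det(I+K)$ over $t$ inputs, so $\frac12\min\{t,c\}\log2\le\gamma_t\le\frac d2\log(1+t)$.

Optimality of $z_x$ gives $z_x^\top(K+I)z_x=\mathbf k_x^\top z_x$. This has two consequences. First,

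$$\tilde\sigma^2(x)=\|x-\Phi^\top z_x\|^2+\|z_x\|^2=\min_{\deg u<p}\ \|(I-Au(A))x\|^2+\|A^{1/2}u(A)x\|^2.\tag{3}$$

The exact variance corresponds to $u(\lambda)=1/(1+\lambda)$. So $\tilde\sigma^2$ is at least the exact variance, with equality when $p\ge d$.

Second, $\|\Phi^\top z_x\|\le\|x\|$ for every $x\in\mathbb R^d$. Without noise we have $\mathbf y=\mathbf k_\theta$, and hence all three means satisfy

$$|\tilde\mu(x)|\le\|\theta\|\,\|x\|.\tag{4}$$

## 3 Posterior Variance under Truncation

This section relates $\tilde\sigma$ to the spectrum of $A$. We begin by showing that truncation is no worse than raising the noise level.

**Claim 1.** *Let $\tau=\max\{1,T/p^3\}$. In each of the first $T$ rounds, $\tilde\sigma^2(x)\le64\,x^\top(I+A/\tau)^{-1}x$. Consequently, for every set $\mathcal S\subseteq[T]$ of rounds,*

$$\sum_{t\in\mathcal S}\tilde\sigma_t^2(x_t)\le128\,\tau\log\det\Big(I+\tau^{-1}\sum_{t\in\mathcal S}x_tx_t^\top\Big).\tag{5}$$

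For lower bounds, let $P_{\mathcal I}$ be the spectral projector of $A^{1/2}$ onto an interval $\mathcal I$. We cannot prescribe $A$, since the algorithm chooses the lists. The next claim lets us work with approximate eigenvectors.

**Claim 2.** *Let $s,h>0$, $\|v\|=1$ and $\|x\|\le1$. If $(A-s^2I)v=\mathbf r+\Phi^\top z$, then*

$$\|P_{[s-h,s+h]}x\|\ge|\langle v,x\rangle|-\frac{\|\mathbf r\|/s+\|z\|}h.$$

The variance stays large when $x$ has mass in sufficiently many spectral windows.

**Claim 3.** *Let $h,S,\omega>0$.*

*(a) Let $J=1280p$. If $\|P_{[(j-1)h,(j+1)h]}x\|\ge\omega j^{-4}$ for all $j\in[J]$, then $\tilde\sigma(x)\ge\omega/(2\cdot1280^4)$.*

*(b) Let $s_j=\cos\frac{(2j-1)\pi}{4(p+1)}$ and $h_0=1/(100p^3)$. If $\|P_{[S(s_j-2h_0),S(s_j+2h_0)]}x\|\ge\omega$ for all $j\in[p+1]$, then $\tilde\sigma(x)\ge\omega/(4p)$.*

Appendix A proves the three claims. Part (a) tolerates wide windows and loses only a constant, which yields the sharp exponent. Part (b) needs only $p+1$ windows, which yields an explicit threshold on $p$.

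## 4 Regret of the Truncated GP-TopK Algorithm

**Upper bound.** The regret bound of [15] degrades by at most the square root of the effective noise level $\tau$.

**Theorem 1.** *Use the schedule (2) with $\delta\le1/e$, and the exact or shared-solve mean. For every $p\ge1$, with probability at least $1-\delta$,*

$$R_T\le23\sqrt{\beta_T\,d\,T\log(1+T)\,\max\{1,T/p^3\}}.$$

*For $B=1$, this is $\tilde O(d\sqrt T+dT/p^{3/2})$.*

Appendix B.1 gives the proof. It also shows that the separate-solve mean retains the $\tilde O(d\sqrt T)$ bound with $O(T^{1/3}\log T)$ iterations. One iteration in round $t$ costs $O(ck^2t)$ by [15]. Theorem 1 therefore recovers the original regret bound in total time $O(k^2c\ell T^2\min\{T^{1/3},d\})$, with no assumption on the convergence of CG.

**A matching lower bound.** The additional term in Theorem 1 is attained.

**Theorem 2.** *Fix $n$, $k$ and a kernel from Section 2.1. There is a constant $C$, depending only on these, with the following property. Suppose that*

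$$p\ge C,\qquad c\ge Cp,\qquad T\ge Cp^3\log2T.$$

*Let all $\beta_t$ be positive, with $\beta_t\ge\beta\ge1$ for $t>T/2$. Then there are a noise-free reward with $\|\theta\|\le1$ and a sequence of independent random contexts such that, for each of the three means, with probability at least $1-e^{-T/C}$,*

$$R_T\ge\frac TC\min\Big\{1,\sqrt{\beta c/p^3}\Big\}.$$

The proof, in Appendix B.2, uses two phases. In the first, the algorithm's own exploration creates evenly spaced singular values. In the second, these keep the truncated variance of a suboptimal list large.

The schedule (2) allows $\beta=\min\{c,T/2\}$, which gives $R_T=\Omega(\min\{T,cT/p^{3/2}\})$. This matches Theorem 1, or the trivial bound $2T$, up to logarithms. For $c=\lceil Cp\rceil$, the regret exceeds $d\sqrt T$ by a factor of order $\sqrt{T/p^3}$. So the exponent $1/3$ cannot be lowered uniformly in $c$.

**Dependence on the number of items.** Theorem 2 needs more context coordinates than iterations. The next result obtains the obstruction from the Kendall kernel itself. Call lists *short* if

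$$g_1+\dots+g_{k-1}\le g_{k+1}+\dots+g_n.\tag{6}$$

This holds for unit weights when $k\le n/2$, and for DCG weights when $k\le n/(1+\log_2(n+1))$.

**Theorem 3.** *There is a universal constant $C$ with the following property. Let $c\ge5$ and $k\ge3$, assume (6), and put $r=\lfloor(n-k-2)/4\rfloor$. Suppose that*

$$1\le p<(c-4)\lfloor r^2/2\rfloor.$$

*Then there are a noise-free reward with $\|\theta\|\le1$ and a periodic context sequence such that, for each of the three means and every schedule with $\beta_t\ge1$,*

$$R_T\ge T/(cn)^C\qquad\text{for all }T\ge(cn)^C.$$

Appendix B.3 gives the construction. If the algorithm rarely errs, its data contain a weighted tree on which CG converges slowly, and the resulting variance forces further errors.

Since $c\binom n2$ iterations are exact, the number of iterations needed for sublinear worst-case regret is $\Theta(cn^2)$ in this setting, for large $n$. For the sizes $c=5$, $n=50$, $k=3$ that appear in [15], the theorem covers every $p<60$, although the guaranteed slope is very small. The condition $k\ge3$ cannot be dropped. For WK with $k=2$, the matrix $A$ has one $c\times c$ block per item pair, and $c$ iterations are exact.

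## 5 Discussion

With plain CG, the iteration count in the running time of GP-TopK can be taken to be $\min\{\lceil T^{1/3}\rceil,c\binom n2\}$. Each term is necessary in some regime, the first up to logarithms and the second up to a constant.

A different solver avoids this cost. For a positive definite matrix $M$, one step of randomized coordinate descent multiplies the expected squared $M$-norm error by at most $1-\lambda_{\min}(M)/\operatorname{tr}M$ [6]. For $M=K+I$ in round $t$, this factor is at most $1-1/(2t)$. With the sparse factorization of [15], a step costs $O(ck^2)$. A solve to inverse-polynomial accuracy therefore takes $O(ck^2t\log T)$ time, which is the cost assumed in [15] up to a logarithm.

**Future Directions and Limitations.** We do not determine the sharp trade-off jointly in $n$ and $p$. The constant in Theorem 2 depends on $n$ and $k$, and the exponent in Theorem 3 is not optimized. The lower bounds use constructed contexts and noise-free rewards, so they do not address rewards drawn from the GP prior. They also do not cover preconditioning, warm starts or local search.

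## A Posterior Variance under Truncation – Omitted Details

For odd $b$ and $s=\sin\vartheta$, define

$$F_b(s)=\frac{\sin b\vartheta}{b\sin\vartheta}=\frac1b\sum_{|j|\le(b-1)/2}\cos2j\vartheta.$$

This is an even polynomial in $s$ of degree $b-1$, with $F_b(0)=1$. On $[-1,1]$ it satisfies $|F_b(s)|\le\min\{1,1/(b|s|)\}$ and $1-F_b(s)\le(b-1)^2s^2/2$.

We also use four classical facts [9]. Let $H$ be a polynomial of degree at most $D$, and let $M=\max_{[-1,1]}|H|$.

- **Chebyshev:** $M\le8^D\max_{[-1/4,1/4]}|H|$.
- **Bernstein:** $|H'(s)|\le DM/\sqrt{1-s^2}$ on $(-1,1)$.
- **Markov:** $|H'|\le D^2M$ on $[-1,1]$.
- **Interpolation:** if $N>D$, then $|H|\ge M/(1+\frac2\pi\log N)$ at some zero of the $N$th Chebyshev polynomial.

### A.1 Proof of Claim 1

Suppose first that $p\le T^{1/3}$, so $\tau=T/p^3$. Following [2, 10], we annihilate the large eigenvalues and approximate on the rest. Put $\Lambda=2T/p$. Since $\operatorname{tr}A\le T$, fewer than $p/2$ eigenvalues $\lambda_i$ exceed $\Lambda$. Let $b$ be the odd member of $\{p,p+1\}$, and set

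$$q(\lambda)=F_b\big(\sqrt{\lambda/\Lambda}\big)\prod_{\lambda_i>\Lambda}(1-\lambda/\lambda_i).$$

This polynomial has degree at most $p$, and $q(0)=1$. On $(0,\Lambda]$,

$$q^2\le\min\{1,2\tau/\lambda\},\qquad0\le1-q\le\min\Big\{2,\frac{p^2\lambda}{2\Lambda}+\frac{p\lambda}{2\Lambda}\Big\}\le\min\{2,\lambda/2\}.$$

At eigenvalues above $\Lambda$ we have $q=0$. So at every positive eigenvalue,

$$q^2+(1-q)^2/\lambda\le\min\{2,6\tau/\lambda\}\le8/(1+\lambda/\tau).$$

Taking $u=(1-q)/\lambda$ in (3) proves the first assertion with constant 8. If $p>T^{1/3}$, use only degree $\lfloor T^{1/3}\rfloor$, which costs another factor of at most 8.

For (5), let $A_t^{\mathcal S}\preceq A$ be the contribution of the rounds of $\mathcal S$ before $t$. Put $a_t=x_t^\top(\tau I+A_t^{\mathcal S})^{-1}x_t\le1$. Then $\tilde\sigma_t^2(x_t)\le64\tau a_t\le128\tau\log(1+a_t)$. The logarithms telescope by the matrix determinant lemma. □

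### A.2 Proof of Claim 2

We have $(A^{1/2}-sI)v=(A^{1/2}+sI)^{-1}(\mathbf r+\Phi^\top z)$. Since $\|(A^{1/2}+sI)^{-1}\Phi^\top\|\le1$, this vector has norm at most $\|\mathbf r\|/s+\|z\|$. With $P=P_{[s-h,s+h]}$, its norm is also at least $h\|(I-P)v\|$. Finally, $|\langle v,x\rangle|\le\|Px\|+\|(I-P)v\|$. □

### A.3 Proof of Claim 3

By (3), there is a polynomial $q$ of degree at most $p$ with $q(0)=1$ such that, for every interval $\mathcal I$,

$$\tilde\sigma(x)\ge\|q(A)x\|\ge\|P_{\mathcal I}x\|\min_{s\in\mathcal I}|q(s^2)|.$$

It suffices to find one window on which $|q(s^2)|$ is large.

**Part (a).** Rescale $s$ so that $Jh=1$. Put $D=10p$ and

$$H_0(s)=q(s^2)F_{2p+1}(s)^4,\qquad H(s)=H_0(s)(1-s^2)^{10D},\qquad M=\max_{[-1,1]}|H|\ge1.$$

Then $\deg H_0\le D$, and $|H_0|\le(16/15)^{10D}M$ on $[-\frac14,\frac14]$. By Chebyshev's bound, for $\frac12\le|s|\le1$,

$$|H(s)|\le8^D(16/15)^{10D}(3/4)^{10D}M=(8\cdot0.8^{10})^DM<M.$$

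Since $H$ is even, $|H|$ attains $M$ in $[0,\frac12)$, say in window $j$. This window has length $2/J$ and lies in $[0,\frac34]$. As $\deg H\le21D$, Bernstein's inequality gives $|H'|\le32DM$ there. Hence $|H|\ge M(1-64D/J)\ge\frac12$ on the window. Also $|F_{2p+1}|\le1280/j$ on the window, so $|q(s^2)|\ge\frac12(j/1280)^4$ there.

**Part (b).** Rescale so that $S=1$. The windows lie in $(0,1)$. Let $H(s)=q(s^2)$ and $M=\max_{[-1,1]}|H|\ge1$. The points $\pm s_j$ are the zeros of the Chebyshev polynomial of degree $2p+2$, so $|H(s_j)|\ge M/(2p)$ for some $j$. By Markov's inequality, on window $j$ we have $|H|\ge M/(2p)-8p^2h_0M\ge1/(4p)$. □

## B Regret of the Truncated GP-TopK Algorithm – Omitted Details

### B.1 Proof of Theorem 1

Let $\boldsymbol\varepsilon$ hold the past noises. By [1, Theorem 1], with probability at least $1-\delta$, in every round,

$$\|\Phi^\top\boldsymbol\varepsilon\|^2_{(I+A)^{-1}}\le\Gamma^2:=\log\det(I+A)+2\log(1/\delta).$$

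The CG iterate is $z_x=\Phi u(A)x$, where $u$ is determined by the CG residual polynomial

$$1-(1+\lambda)u(\lambda)=\prod_j\big(1-(1+\lambda)/\nu_j\big).$$

The $\nu_j\ge1$ are the Ritz values, that is, the eigenvalues of $K+I$ compressed to the Krylov space. For $0\le\lambda\le\frac14$, each factor lies in $[-1,1]$, so $0\le u\le2$ and $1-\lambda u\ge\frac12$. For $\lambda>\frac14$, we have $u^2\le4\lambda u^2$. In both cases

$$(1+\lambda)u^2\le16\big[(1-\lambda u)^2+\lambda u^2\big].$$

By (3), $\|u(A)x\|_{I+A}\le4\tilde\sigma(x)$. The shared-solve mean therefore satisfies

$$|\tilde\mu(x)-\langle\theta,x\rangle|=\big|\langle\Phi^\top z_x-x,\theta\rangle+\langle u(A)x,\Phi^\top\boldsymbol\varepsilon\rangle\big|\le(B+4\Gamma)\,\tilde\sigma(x).$$

The same bound holds for the exact mean, which is the case $p=d$, because $\tilde\sigma$ is at least the exact standard deviation.

Since $\gamma_t\ge\frac12\log2$ and $\delta\le1/e$,

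$$(B+4\Gamma)^2\le2B^2+64\gamma_t+64\log(1/\delta)\le\beta_t.$$

By optimism, round $t$ has regret at most $2\sqrt{\beta_t}\,\tilde\sigma_t(x_t)$. Cauchy–Schwarz and (5) with $\mathcal S=[T]$ complete the proof. □

**The separate-solve mean.** Let $z=(K+I)^{-1}\mathbf y$. This mean differs from the exact one by at most $\|\mathrm{CG}_p(\mathbf y)-z\|_{K+I}$, and $\|z\|_{K+I}\le(B+1)\sqrt T$. As in [10], annihilate the at most $T^{1/3}$ eigenvalues of $K$ above $T^{2/3}$, and apply the Chebyshev bound for CG on $[1,1+T^{2/3}]$. The difference is at most $1/T$ after $O(T^{1/3}\log((B+2)T))$ iterations. This adds at most 2 to the regret bound.

### B.2 Proof of Theorem 2

In this section, constants may depend on $n$, $k$ and the kernel. Let $\Sigma$ be the average of $\phi(\pi)\phi(\pi)^\top$ over all lists. We first need a rate for Wynn's greedy design algorithm [14].

**Claim 4.** *Let $D_0=0$ and $D_{N+1}=D_N+\phi\phi^\top$, where $\phi=\phi(\pi)$ maximizes $\phi^\top(I+D_N)^{-1}\phi$. Then $\|D_N-N\Sigma\|=O(\sqrt{N\log2N})$ for $N\ge1$.*

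*Proof.* Work in the range of $\Sigma$, of dimension $m$, and put $U_N=\Sigma^{-1/2}(I+D_N)\Sigma^{-1/2}$. Let $a_N$ and $b_N$ be the arithmetic and geometric means of its eigenvalues.

Relabeling items acts orthogonally on features and transitively on lists. Hence $\phi^\top\Sigma^{-1}\phi=m$ for every list, and $a_N=a_0+N$.

The maximum variance is at least the average variance, which is $\operatorname{tr}U_N^{-1}\ge m/b_N$. Therefore

$$b_{N+1}\ge b_N(1+m/b_N)^{1/m}\ge b_N+\frac{b_N}{b_N+m}.$$

As $b_0\ge1$, this gives first $b_N\ge1+N/(m+1)$ and then $b_N\ge N-O(\log2N)$.

The eigenvalues $\lambda_i\in(0,m]$ of $U_N/a_N$ now satisfy

$$\sum_i\frac{(\lambda_i-1)^2}{2m^2}\le\sum_i(\lambda_i-1-\log\lambda_i)=m\log\frac{a_N}{b_N}=O\Big(\frac{\log2N}N\Big).$$

Thus $\|U_N-a_NI\|=O(\sqrt{N\log2N})$, and the claim follows. □

**The instance.** Every eigenspace of $\Sigma$ is invariant under relabeling. None is one-dimensional: its generator would be fixed by all even permutations, but a double transposition containing $(i\,j)$ negates the entry $\Theta_{ij}$.

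Fix a list $\pi^*$. We can therefore choose a unit eigenvector $\psi\perp\phi(\pi^*)$ with eigenvalue $\varsigma>0$. Choose also a list $\pi^\circ$ with $\kappa=|\langle\psi,\phi(\pi^\circ)\rangle|>0$.

We will pick constants in this order: $\alpha$ small, $L\ge1$ large, $\epsilon<\frac1{10}$ small, and $C$ large. Put

$$\tau=T/p^3,\quad h^2=\alpha\tau,\quad\rho^2=L/p^3,\quad J=1280p,\quad c'=\min\{c-1,\lfloor p^3/(2L)\rfloor\}.$$

For large $C$ we have $c'\ge2J$, $h\ge1$ and $p\ge\binom n2$. So there are disjoint sets $I_1,\dots,I_J\subseteq[c']$ with $|I_j|=\lceil c'/(4j^4)\rceil$. The reward is $\theta=\Delta\,e_c\otimes\phi(\pi^*)$, with $\Delta\le1$ specified below.

**Phase 1.** For each $j\in[J]$ and $i\in I_j$, present the context $e_i$ for $N_j=\lceil j^2h^2/\varsigma\rceil$ rounds. This takes $O((c'+J^3)h^2)=O(\alpha T)$ rounds, which is at most $T/2$ for small $\alpha$. Pad with zero contexts up to round $\lfloor T/2\rfloor$.

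All rewards in this phase vanish, so $\tilde\mu=0$. The matrix $A$ is block diagonal, with one block of size $\binom n2\le p$ per context coordinate. By (3), the variances at these contexts are exact. Each block therefore evolves as in Claim 4.

**Phase 2.** Present the contexts

$$\mathbf c_t=\tfrac12e_c+\rho\sum_{i\le c'}\xi_{t,i}e_i,$$

where the $\xi_{t,i}$ are independent and uniform on $[-1,1]$. These contexts lie in the unit ball. A round of this phase is a *mistake* if $\pi^*$ is not played. Each mistake has regret $\Omega(\Delta)$.

**Step 1: the variance of $\pi^\circ$ stays large.** Consider a round of Phase 2 preceded by at most $\epsilon T$ mistakes, and condition on the past. Let $P_j=P_{[(j-1)h,(j+1)h]}$.

Take $i\in I_j$, $v=e_i\otimes\psi$ and $s=jh$. Features of $\pi^*$ are orthogonal to $v$, so

$$(A-s^2I)v=e_i\otimes(D_{N_j}-s^2I)\psi+\Phi^\top z,$$

where $z_t=\langle x_t,v\rangle$ on mistakes and $z_t=0$ otherwise. By Claim 4, the first term has norm $O(s\sqrt{\log2T})$. Also $\|z\|^2\le\epsilon T\rho^2=\epsilon L\tau$. Since $\tau\ge C\log2T$, Claim 2 gives, for small $\epsilon$ and large $C$,

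$$\|P_j(e_i\otimes\phi(\pi^\circ))\|\ge\kappa/2.$$

Let $x^\circ=\mathbf c_t\otimes\phi(\pi^\circ)$. The $\xi_{t,i}$ are independent and centered, so

$$\mathbb E\|P_jx^\circ\|^2\ge\frac{\rho^2}3\,|I_j|\,\frac{\kappa^2}4\ge\frac{\kappa^2\rho^2c'}{48j^4}.$$

The Carbery–Wright inequality [4] states that a nonzero polynomial $\Psi$ of degree at most two, evaluated at a uniform point of a convex body, satisfies $\Pr(|\Psi|\le\eta^2\,\mathbb E|\Psi|)\le C_1\eta$ for a universal $C_1$. Apply it to $\|P_jx^\circ\|^2$ with $\eta=1/(4C_1j^2)$, and take a union bound over $j$. With probability at least $\frac12$,

$$\|P_jx^\circ\|\ge\frac{\kappa\rho\sqrt{c'}}{28C_1}\,j^{-4}\qquad\text{for all }j\in[J].$$

Claim 3(a) then gives $\tilde\sigma(x^\circ)\ge2a\rho\sqrt{c'}$, where $a>0$ depends only on $\kappa$. Call a round of Phase 2 *uncertain* if this inequality holds.

**Step 2: few uncertain rounds play $\pi^*$.** Set $\Delta=\min\{1,\frac12a\rho\sqrt{c'\beta}\}$. By (4), the list played in an uncertain round has

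$$\tilde\sigma(x_t)\ge\tilde\sigma(x^\circ)-2\Delta/\sqrt\beta\ge a\rho\sqrt{c'}.$$

Let $\mathcal S$ be the set of uncertain rounds that play $\pi^*$. We count them by a log-determinant, as Wang and Zhang [12] do for exact posteriors. By (5) and Hadamard's inequality,

$$|\mathcal S|\,a^2\rho^2c'\le128\tau\big[\log(1+p^3)+c'\log(1+L)\big]\le256\,\tau c'\log(1+L).$$

Since $\rho^2=L\tau/T$, a large enough $L$ gives $|\mathcal S|\le T/10$.

**Step 3: counting mistakes.** Phase 2 has at least $T/2$ rounds. With conditional probability at least $\frac12$, each is uncertain or is preceded by more than $\epsilon T$ mistakes. By Azuma's inequality, at least $T/5$ rounds have this property, with probability $1-e^{-\Omega(T)}$.

On this event, suppose there are at most $\epsilon T$ mistakes in total. Then at least $T/5$ rounds are uncertain, and by Step 2 at least $T/10$ of them are mistakes. This contradicts $\epsilon<\frac1{10}$. Hence $R_T=\Omega(\Delta T)$. Finally, $\rho^2c'=\Omega(\min\{1,c/p^3\})$ and $\beta\ge1$, so $\Delta=\Omega(\min\{1,\sqrt{\beta c/p^3}\})$. □

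### B.3 Proof of Theorem 3

In this section, $\mathrm{poly}$ denotes a positive quantity bounded by $(cn)^{O(1)}$, with a universal exponent.

Choose disjoint classes of items $\mathcal C_1,\dots,\mathcal C_k$ and one spare item $\star$. The first $k-3$ classes are singletons. The last three consist of pairs of twins:

$$\mathcal C_{k-2}=\{X^\pm\},\qquad\mathcal C_{k-1}=\{Y_i^\pm:i\in[r]\},\qquad\mathcal C_k=\{Z_j^\pm:0\le j\le r\}.$$

This uses $k+4r+2\le n$ items. Call the lists in $\mathcal C_1\times\dots\times\mathcal C_k$ *regular*. Four context coordinates suffice to make any regular list optimal.

**Claim 5.** *There is a unit vector $\theta_0$, supported on the first four context coordinates, with the following property. Each regular list $\pi$ is the unique optimum, with margin $1/\mathrm{poly}$, for some unit context $\mathbf a(\pi)\in\operatorname{span}(e_1,\dots,e_4)$.*

*Proof.* Set $\Theta_{ij}=\operatorname{sign}(b-a)$ for $i\in\mathcal C_a$ and $j\in\mathcal C_b$, and zero elsewhere. For WK, (1) shows that $\langle\Theta,\phi(\cdot)\rangle$ is maximized exactly on the regular lists, with margin $n^{-3}$.

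For WCK, choose the entries $\Theta_{i\star}$ so that all row sums vanish. The same conclusion then holds among lists avoiding $\star$. Now consider the matrix with $\Theta'_{i\star}=1$ for all $i\ne\star$, and zero on pairs not involving $\star$. On lists avoiding $\star$, its value is the constant $\bar g\sum_{a\le k}g_a/G\ge n^{-2}$. With $\star$ in position $a$, its value is

$$g_a\Big(\sum_{b<a}g_b-\sum_{a<b\le n}g_b\Big)/G\le0,$$

by (6). Adding a polynomial multiple of $\Theta'$ therefore excludes $\star$. For both kernels we obtain a function $f_0$ of polynomial norm, maximized exactly on the regular lists with margin $n^{-3}$.

Next, let $F$ be any function on $\mathcal C_a$, and fix another class $\mathcal C_b$. Take $\Theta_{ij}$ proportional to $F(i)$ for $i\in\mathcal C_a$ and $j\in\mathcal C_b$, and cancel the row sums using $\star$. By (1), this realizes $F(\pi_a)$ on regular lists, with norm at most $\mathrm{poly}\cdot\max|F|$.

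Viewing items as integers, we obtain $f_1,f_2,f_3$ that equal $\pi_{k-2},\pi_{k-1},\pi_k$ on regular lists, and $f'$ that equals the sum of their squares. Let $f_4$ be a large polynomial multiple of $f_0$, minus $f'$. For regular $\pi$, consider

$$2\pi_{k-2}f_1+2\pi_{k-1}f_2+2\pi_kf_3+f_4.$$

At a regular list $\pi'$, this equals a constant minus $\sum_a(\pi'_a-\pi_a)^2$. At every other list it is at least one below its maximum. Use $f_1,\dots,f_4$ as the four coordinates of $\theta_0$, and normalize. □

**Step 1: a tree in the feature space.** For twin pairs $U^\pm\subseteq\mathcal C_a$ and $V^\pm\subseteq\mathcal C_b$ with $a<b$, let $\psi_{UV}$ be the antisymmetric matrix with entry $\chi\chi'/2$ at $(U^\chi,V^{\chi'})$ for all signs $\chi,\chi'$. These matrices are orthonormal and have zero row sums. Let $\mathcal N$ be the span of the root $\psi_{XZ_0}$, the inner nodes $\psi_{XY_i}$, and the leaves $\psi_e=\psi_{Y_iZ_j}$ for $e=(i,j)\in[r]^2$.

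Put $w_1=W_{k-2,k}/2$, $w_2=W_{k-2,k-1}/2$ and $w_3=W_{k-1,k}/2$. We define two kinds of *links*. Each has a vector $\mathbf l$ and four regular lists, indexed by $\chi,\chi'$.

| Link | Last three items | Vector |
|---|---|---|
| root link $i$ | $(X^\chi,Y_i^{\chi'},Z_0^{\chi'})$ | $\mathbf l_i=w_2\psi_{XY_i}+w_1\psi_{XZ_0}$ |
| leaf link $e=(i,j)$ | $(X^\chi,Y_i^{\chi'},Z_j^{\chi})$ | $\mathbf l_e=w_2\psi_{XY_i}+w_3\psi_e$ |

By (1), each list of a link has a feature whose projection onto $\mathcal N$ is $\chi\chi'\mathbf l$. Moreover, $\sum_{\chi,\chi'}\chi\chi'\phi=4\mathbf l$, because every term of (1) that depends on at most one sign cancels.

Let $\eta>0$ be a small parameter. To *install* a link with weight $N\le\eta^2$ in a coordinate $b\ge5$, we use the eight contexts

$$\eta\,\mathbf a(\pi)\pm\sqrt{N/8}\,e_b,$$

where $\pi$ ranges over the lists of the link. Suppose the optimal lists are played. The eight resulting features $x$ have two properties:

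1. $\sum_xxx^\top(e_b\otimes v)=N\langle\mathbf l,v\rangle\,e_b\otimes\mathbf l$ for every $v\in\mathcal N$.
2. $\sqrt N\,e_b\otimes\mathbf l$ is a combination of them with coefficients $\pm1/\sqrt8$.

**Step 2: the instance.** In every coordinate $b\ge5$, install all root links with weight $\eta^2$. Take $s_j$ and $h_0$ from Claim 3(b), and let $\Lambda\le w_3^2\eta^2$ be another parameter.

To each $j\in[p+1]$, assign a coordinate $b(j)\ge5$ and two leaves, using no leaf twice in the same coordinate. The hypothesis on $p$ makes this possible. Install these two leaf links with weights $\lambda_e/w_3^2$, where

$$\lambda_e=\Lambda(s_j-h_0)^2\quad\text{and}\quad\lambda_e=\Lambda(s_j+h_0)^2,\quad\text{respectively}.$$

Consecutive $s_j$ differ by at least $1/(p+1)^2>4h_0$. So these pairs do not interleave, and all the $\lambda_e$ are separated by $\Lambda/\mathrm{poly}$.

Let $\pi^*$ and $\pi^\circ$ be the regular lists ending in $(X^+,Y_1^+,Z_0^+)$ and $(X^+,Y_1^+,Z_0^-)$. Define the *test context*

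$$\mathbf c_0=\tfrac12\mathbf a(\pi^*)+\tfrac1{2\sqrt c}\sum_{b\ge5}e_b,$$

and put $x^*=\mathbf c_0\otimes\phi(\pi^*)$ and $x^\circ=\mathbf c_0\otimes\phi(\pi^\circ)$.

One period presents $\mathbf c_0$ and then each installed context once. Its length is $Q\le\mathrm{poly}$. The reward is a positive multiple of $\theta_0$. Let $A_1$ be the sum of $xx^\top$ over one period of optimal play.

**Step 3: approximate eigenvectors.** Let $\zeta$ be the unit vector in the direction of $w_1\sum_i\psi_{XY_i}-w_2\psi_{XZ_0}$. The orthogonal complement of the root link vectors in $\mathcal N$ is the space $\mathcal N_0$ spanned by $\zeta$ and the leaves. The projection of $\mathbf l_e$ onto $\mathcal N_0$ is $w_3(\varrho\zeta+\psi_e)$, where $\varrho\in[1/\mathrm{poly},\mathrm{poly}]$ does not depend on $e$.

Fix $j$, and let sums over $e$ run over the leaves installed in coordinate $b(j)$. Direct multiplication shows that the matrix $\sum_e\lambda_e(\varrho\zeta+\psi_e)(\varrho\zeta+\psi_e)^\top$ has eigenvalue $\lambda$ and eigenvector

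$$v=\zeta+\varrho\sum_e\frac{\lambda_e}{\lambda-\lambda_e}\psi_e\qquad\text{whenever}\qquad\varrho^2\sum_e\frac{\lambda_e}{\lambda-\lambda_e}=1.\tag{7}$$

This equation has a root between any two consecutive poles. In particular, it has a root $\lambda=\Lambda\tilde s_j^2$ with $|\tilde s_j-s_j|\le h_0$.

Every pole except the nearest is at distance at least $\Lambda/\mathrm{poly}$ from this root, so its term in (7) has magnitude at most $\mathrm{poly}$. The equation then bounds the nearest term as well. Hence $\|v\|\le\mathrm{poly}$. Note that $v$ does not depend on $\eta$ or $\Lambda$.

Put $v_j=e_{b(j)}\otimes v/\|v\|$. The list $\pi^*$ belongs to a root link, so $\langle v_j,x^*\rangle=0$. Also $\langle v,\phi(\pi^\circ)\rangle=2w_3\varrho$. Therefore

$$\omega:=\tfrac12\min_j|\langle v_j,x^\circ\rangle|\ge1/\mathrm{poly}.$$

By property 1, the root links do not contribute to $A_1v_j$. The leaf links contribute a vector of norm at most $\Lambda\,\mathrm{poly}$ in $e_{b(j)}\otimes\mathcal N$, whose component in $e_{b(j)}\otimes\mathcal N_0$ is $\Lambda\tilde s_j^2v_j$. Since $\|\sum_i\alpha_i\mathbf l_i\|\ge w_2\|\alpha\|$ for all $\alpha\in\mathbb R^r$, we obtain

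$$(A_1-\Lambda\tilde s_j^2I)v_j=e_{b(j)}\otimes\sum_i\alpha_i\mathbf l_i,\qquad\|\alpha\|\le\Lambda\,\mathrm{poly}.\tag{8}$$

We now fix the parameters in order:

- Choose $\eta$ with $4Q\eta^2\le\omega/(24p)$.
- Choose $\Lambda\le w_3^2\eta^2$ so that $\|\alpha\|/\eta\le\frac12\omega h_0\sqrt\Lambda$ in (8) for every $j$.
- Set $\epsilon=\omega^2h_0^2\Lambda/4$ and $\theta=\frac\omega{20p}\theta_0$.

All of $\eta$, $\Lambda$, $\epsilon$ and $\|\theta\|$ can be taken to be at least $1/\mathrm{poly}$.

**Step 4: few mistakes force many mistakes.** A *mistake* is a round with a suboptimal list. Suppose the first $T$ rounds contain at most $\epsilon T/(8Q^2)$ mistakes, where $T\ge(cn)^C$ and $C$ is large.

Consider a test round in $[T/2,T]$, and let $\nu$ be the number of earlier periods without a mistake. Then $\nu\ge T/(4Q)$, and at most $\epsilon\nu$ earlier rounds lie outside these periods.

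Put $S=\sqrt{\nu\Lambda}$. By (8) and property 2, we can write $(A-S^2\tilde s_j^2I)v_j=\Phi^\top z$ with

$$\|z\|\le\sqrt\nu\,\|\alpha\|/\eta+\sqrt{\epsilon\nu}\le\omega h_0S.$$

Claim 2, with $s=S\tilde s_j$ and $h=Sh_0$, shows that $x^\circ$ satisfies the hypothesis of Claim 3(b). Hence $\tilde\sigma(x^\circ)\ge\omega/(4p)$.

On the other hand, $\|x^*\|\ge\frac12$ and $\|A-\nu x^*x^{*\top}\|\le\nu(2Q\eta^2+\epsilon)$. Using the constant polynomial $u=1/(\nu\|x^*\|^2)$ in (3) gives

$$\tilde\sigma(x^*)\le4Q\eta^2+2\epsilon+\sqrt{2/\nu}\le\omega/(8p).$$

By (4) and $\beta_t\ge1$, the score of $\pi^\circ$ exceeds that of $\pi^*$ by at least $\omega/(8p)-\omega/(10p)>0$. So each of the at least $T/(4Q)$ test rounds in $[T/2,T]$ is a mistake, which is a contradiction.

There are therefore more than $\epsilon T/(8Q^2)$ mistakes. By Claim 5, each has regret at least $\eta\|\theta\|/\mathrm{poly}$. This proves $R_T\ge T/(cn)^C$ for a large enough universal $C$. □
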